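# Orienting Surface Normals in Noisy Point Cloud Data: An Approximation Scheme and Local Algorithms on the Voxel Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local fitting determines the normals of a point cloud only up to sign. We study the choice of signs on an $n\times n\times n$ voxel grid, where the fits mark $m$ voxel faces and the marks may contain arbitrary holes and clutter. An optimal orientation is given by a solid whose boundary differs from the marked set in the fewest faces. For every fixed $\varepsilon>0$, we give a randomized algorithm with expected approximation ratio $1+\varepsilon$ and running time $m\,n^{o(1)}$. The best ratio previously available was $O(\sqrt{\log n})$.

We also orient single normals without preprocessing. Reading $O(n^{1+\gamma})$ faces per normal gives a constant expected ratio for every fixed $\gamma>0$, and reading $O(n)$ faces gives $O(\log\log n)$. Finally, consider a smooth closed surface that is resolved by the grid and has at most quadratic area growth. Up to one global sign, $\Theta(n)$ reads per normal are necessary and sufficient to keep the expected number of reversed normals proportional to the number of failed fits.

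*Keywords:* normal orientation; noisy point cloud data; approximation scheme; local computation; minimal surfaces modulo 2.

## 1. Introduction

A range scanner describes an object by a large unstructured set of points. To shade such point cloud data (PCD), to reconstruct a surface from it, or to decide whether a location is inside the object, one needs normals that all point to the same side of the surface.

The direction of a normal can be found from nearby points. Mitra, Nguyen and Guibas [17] bounded the error of a local least square fit in terms of noise, curvature and sampling density. They set the signs aside as a global matter, and referred to the heuristic of Hoppe et al. [13], which propagates signs along a spanning tree. However, their bound allows each fit to fail with some probability, and real scans also have holes and outliers. One wrong step in a spanning tree reverses a whole subtree.

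This leaves two questions. How close to the best orientation can an efficient algorithm come? How much of the data must be read to orient one normal?

We study both on a grid of $n^3$ voxels. The undirected fits mark $m$ voxel faces through which the surface appears to pass. A choice of inside voxels orients all the normals. Its cost is the number of faces that must be added or removed to turn the marked set into its boundary. We obtain three results.

- For every marked set and every fixed $\varepsilon>0$, expected cost at most $1+\varepsilon$ times the optimum can be reached in time $m\,n^{o(1)}$ (Theorem 1).
- For every marked set, inside–outside queries can be answered consistently without preprocessing. The expected ratio is $O(\log(2/\gamma))$ with $O(n^{1+\gamma})$ time per query, for $0<\gamma\le1$. It is $O(\log\log n)$ with $O(n)$ time per query (Theorem 2).
- Suppose the data come from a closed $C^2$ surface with reach at least seven voxels and at most quadratic area growth. Then reading $O(n)$ faces per normal keeps the expected number of reversed normals proportional to the number of failed fits, up to a global sign. No local algorithm does this with $o(n)$ reads (Theorem 3).

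A surface that spans the grid typically marks about $n^2$ faces. In that case the first algorithm is almost linear, and the last reads about $\sqrt m$ faces per normal.

### 1.1. Related Work

The estimation of undirected normals has a developed error theory, including minimax bounds [1]. For the signs, Hoppe et al. [13] posed an optimization problem on a neighborhood graph and noted that it is NP-hard on general graphs. Schertler et al. [22] attack such problems with graph cut heuristics.

Volumetric methods use the parity of the number of surface crossings along a path. Nooruddin and Turk [20] and Mullen et al. [19] vote over rays. Giraudot et al. [10] fit signs at grid nodes to pairwise parity guesses, which is the formulation closest to ours. Recent methods optimize winding number fields [15]. Shi [23] proves uniqueness and stability for a least squares model of orientation, with constants that depend on the geometry. To our knowledge, none of these methods has an approximation guarantee for arbitrarily corrupted input.

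Our optimization problem also has other names. It is Min UnCut on a signed cubic grid, the minimization of frustrated bonds in a three-dimensional spin glass, and a discrete Plateau problem modulo 2. Barahona [5] showed that the planar spin glass problem is polynomial, and that the three-dimensional one is NP-hard when bonds may be absent. Solving small blocks separately gives an additive error $\varepsilon n^3$, which exceeds the size of a typical scan.

The best multiplicative ratio we know of is $O(\sqrt{\log n})$, from Agarwal et al. [3]. Borradaile et al. [6] obtain such a ratio for minimum chains modulo 2 in embedded complexes. They also rule out constant ratios for general complexes in $\mathbb R^3$, assuming the unique games conjecture. With integer coefficients, least area problems of this kind reduce to linear programming [8, 24], but their input is already oriented.

We use several known ideas:

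- Dynamic programming over a recursive dissection comes from the schemes of Arora [4] and Mitchell [16] for tours and trees. We use Arora's random shift.
- We smooth planar sets with the functional studied by Chan and Esedoglu [7], which is a scaled flat norm [18].
- The quadratic relation between the height of an arc and its excess length is familiar from Jones [14].
- Our coarse grids follow the deformation argument of Federer and Fleming [9].
- The model of local computation is that of Rubinfeld et al. [21]. Multiscale recovery of signs on grids, under independent noise, appears in Abbe et al. [2].

### 1.2. Paper Overview

Section 2 gives the model and the approximation scheme. Section 3 uses the scheme to answer queries locally. Section 4 returns to point clouds sampled from a surface, counts the reversed normals, and proves the lower bound. Section 5 lists what remains open.

## 2. Global Orientation

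A tour crosses a wall of an octree in points, whereas a surface crosses it in curves. We show that, on average over all scales, these curves can be taken from a list of only $n^{o(1)}$ patterns. The resulting error is proportional to the area of the surface being sought, which may far exceed the optimal cost. We therefore apply the method repeatedly to the *correction* of the current solution.

### 2.1. Modeling

Let $n\ge2$ be a power of two and let $V=\{0,\dots,n-1\}^3$ be the set of voxels. Let $E$ be the set of pairs of voxels at distance one. We call these pairs edges. Each edge stands for the face shared by its two voxels.

A *scan* is a set $S\subset E$ of marked edges, and $m=|S|$. For $U\subset V$, let $\partial U$ be the set of edges of $E$ with exactly one end in $U$. The edges of $S\triangle\partial U$ are *violated* by $U$, and
$$\operatorname{cost}(U)=|S\triangle\partial U|,\qquad \mathrm{OPT}=\min_U\operatorname{cost}(U).$$
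We often use the identity $\partial(U\triangle U')=\partial U\triangle\partial U'$.

A PCD yields a scan as follows. A voxel $x$ close to a locally fitted plane reports the unit normal $\nu_x$ that points from the plane toward $x$. Other voxels report nothing. As in Guillard et al. [11], we compare the reported directions: $xy$ is marked if both ends report and $\nu_x\cdot\nu_y<0$. A set $U$ orients the normals by reversing $\nu_x$ for $x\in U$. Its complement has the same cost and gives the opposite orientation. Sections 2 and 3 assume nothing about the origin of $S$.

Let $\operatorname{per}(U)$ be the number of edges of the infinite grid $\mathbb Z^3$ with exactly one end in $U$. The *standard path* from $x$ to $y$ corrects the three coordinates in turn.

**Lemma 1.** *Each edge lies on at most $n^4/2$ of the $n^6$ standard paths in $V$. If $|U|\le n^3/2$, then*
$$|U|\le \tfrac n2|\partial U|,\qquad \operatorname{per}(U)\le6|\partial U|.$$

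*Proof.* For a standard path to use a given edge, two of the six coordinates of its ends are prescribed, two are free, and two must straddle the edge. The last pair has at most $n^2/2$ choices.

At least $2|U|\,|V\setminus U|\ge|U|n^3$ paths meet $\partial U$, which gives the bound on $|U|$.

An axis-parallel line of $V$ that meets $U$ either contains an edge of $\partial U$ or lies in $U$. There are at most $|\partial U|+3|U|/n\le\frac52|\partial U|$ such lines. Each accounts for at most two edges from $U$ to the outside of $V$. ∎

### 2.2. Approximating Planar Sections

Let $\eta\le1/8$ be a power of $1/2$. Put $J=1+\log_2 n$, let $k$ be the least power of two with $k^2\ge J$, and put $\mu=k^2/\eta$.

For every two points of $\mathbb Z^2$, fix a lattice path between them that stays within distance $2$ of the straight segment. We make this choice invariant under translations and call the path a *staircase*.

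Divide $[0,\mu]^2$ into unit blocks. A union of blocks belongs to the *dictionary* $\mathcal D$ if, inside the open square, its boundary is the sum modulo 2 of at most $36k/\eta^2$ staircases with ends in $[-\mu,2\mu]^2$. The empty set and the full square belong to $\mathcal D$. A list of staircases determines at most two unions of blocks. Hence the size of $\mathcal D$, and the time needed to list it, are at most
$$T=\exp\!\big(O(\eta^{-2}\sqrt J\,\log(J/\eta))\big).\tag{1}$$

For $\ell\in\{1,2,4,\dots,n\}$, an *$\ell$-pattern* is obtained by scaling a member of $\mathcal D$ to a square of $\ell\times\ell$ unit pixels and keeping the pixels that are more than half covered.

Let $A$ be a finite set of pixels. Tile the pixel plane by a grid of $\ell\times\ell$ squares, choose in each tile the $\ell$-pattern closest to $A$, and count the wrong pixels. Let $e_\ell(A)$ be the largest such count over all positions of the grid.

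**Lemma 2.** *If the boundary of $A$ has length $P$, then*
$$\sum_{\ell=1,2,4,\dots,n}\frac{e_\ell(A)}{\ell}\le354\,\eta P.$$

*Proof.* We may assume $P>0$. For a finite family $\Gamma$ of closed polygonal curves, let $L(\Gamma)$ be its total Euclidean length. Let $[\Gamma]$ be the set of points with odd total winding number. We write $|\cdot|$ for area and ignore null sets. If two families differ modulo 2 by closed curves, each contained in a convex set, then their regions agree outside those convex sets.

Define
$$\Phi_t(\Gamma)=L(\Gamma)+\frac{|A\triangle[\Gamma]|}{t},\qquad F(t)=\inf_\Gamma\Phi_t(\Gamma).$$
Then $0\le F(t)\le P$. Fix $\ell$ and a tiling, and put
$$t=\eta\ell,\qquad a=t/k,\qquad b=t/k^2=\ell/\mu,\qquad \zeta=P/k^2.$$
Choose $\Gamma$ with $\Phi_t(\Gamma)\le F(t)+\zeta$. We modify it in three steps.

*Step 1: remove crowded tiles and short curves.* Replace $\Gamma$ by the boundary of $[\Gamma]$, which is no longer. Remove from the region every tile whose interior contains boundary of length more than $4\ell+\ell^2/t$. Each removal deletes that length, adds length at most $4\ell$, and changes the region by area at most $\ell^2$. So $\Phi_t$ does not increase.

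Decompose the new boundary into closed polygons, and delete those of length less than $t$. Deleting a polygon of length $\lambda<t$ changes the region by area at most $\lambda^2<\lambda t$. Again $\Phi_t$ does not increase.

Call the result $\Gamma_1$. Each of its curves has length at least $t$, and $L(\Gamma_1)\le2P$. Each closed tile contains length at most $8\ell+\ell/\eta\le2\ell/\eta$. Moreover,
$$F(2t)\le\Phi_{2t}(\Gamma_1)\le F(t)+\zeta-\frac{|A\triangle[\Gamma_1]|}{2t},$$
and therefore
$$|A\triangle[\Gamma_1]|\le2t\big(F(t)-F(2t)\big)+2t\zeta.\tag{2}$$

*Step 2: replace arcs by chords.* Cut the curves of $\Gamma_1$ into arcs with lengths $\lambda_i\in[a/2,a]$. Replace each arc by its chord, of length $c_i$, to obtain $\Gamma_2$. Put
$$\Delta=\sum_i(\lambda_i-c_i),\qquad X=\big|[\Gamma_1]\triangle[\Gamma_2]\big|.$$
An arc and its chord lie in an ellipse with axes $\lambda_i$ and $\sqrt{\lambda_i^2-c_i^2}$. By the Cauchy–Schwarz inequality,
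$$X\le\sum_i a\sqrt{2\lambda_i(\lambda_i-c_i)}\le2a\sqrt{P\Delta}=2t\sqrt{\zeta\Delta}.$$
On the other hand, $F(t)\le\Phi_t(\Gamma_2)\le F(t)+\zeta-\Delta+X/t$, so $\Delta\le\zeta+X/t$. Thus $(X/t)^2\le4\zeta(\zeta+X/t)$, which gives
$$X\le5t\zeta.\tag{3}$$

*Step 3: round to blocks.* Divide each tile into $\mu\times\mu$ blocks of side $b$. Move each vertex of $\Gamma_2$ to a nearest block corner, and replace each chord by the corresponding scaled staircase. Call the result $\Gamma_3$.

Each replacement takes place within distance $3b$ of its chord. That neighborhood is convex and has area at most $6b(a+6b)\le42ab$. There are at most $4P/a$ chords, so
$$\big|[\Gamma_2]\triangle[\Gamma_3]\big|\le168Pb=168\,t\zeta.\tag{4}$$

If a staircase meets a tile, its original arc lies within distance $a+3b\le\ell/2$ of the tile. The tile and its eight neighbors contain length at most $18\ell/\eta$ of $\Gamma_1$. So at most $(18\ell/\eta)/(a/2)=36k/\eta^2$ staircases meet the tile, and their ends lie in these nine tiles. Hence, in every tile, $[\Gamma_3]$ is a scaled member of $\mathcal D$.

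A pixel on which the resulting pattern differs from $A$ contributes at least $1/2$ to $|A\triangle[\Gamma_3]|$. From (2)–(4),
$$\frac{e_\ell(A)}{\ell}\le4\eta\big(F(\eta\ell)-F(2\eta\ell)\big)+350\,\eta\zeta.$$
Sum over the $J$ values of $\ell$. The first terms telescope to at most $4\eta P$, and $J\zeta\le P$. ∎

### 2.3. Dynamic Programming

Choose $\tau$ uniformly from $V$, and build the complete octree of the cube $\{0,\dots,2n-1\}^3-\tau$, which contains $V$. A cube of side $2\ell$ has twelve *walls*. Each wall is the $\ell\times\ell$ array of edges between two adjacent children. Every edge inside the root belongs to exactly one wall.

Write $e^-$ and $e^+$ for the lower and upper ends of an edge, and $s_e$ for the indicator of $e\in S$. We attach to each edge a bit $g_e$, which is a guess for the label of $e^-$. We call $g$ *admissible* if it is a pattern on every wall and vanishes on the edges leaving the root. For $x\in V$, define
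$$f_x(g)=\min_{\xi\in\{0,1\}}\Big(\sum_{e\in E:\,e^-=x}\mathbf 1[\xi\ne g_e]+\sum_{e\in E:\,e^+=x}\mathbf 1[\xi\ne g_e\oplus s_e]\Big).$$
Put $f_x=0$ outside $V$, and $f=\sum_xf_x$.

The minimizing bits $\xi$ define a set $U_g$. Each edge of $E$ contributes two terms to $f$. It is violated by $U_g$ if and only if exactly one of them is nonzero. If we instead take the bits from the indicator $u$ of any set $U$, an edge with $g_e=u(e^-)$ contributes its true cost, and any other edge contributes at most $2$. Thus
$$\operatorname{cost}(U_g)\le f(g)\le\operatorname{cost}(U)+2\,\big|\{e\in E:g_e\ne u(e^-)\}\big|.\tag{5}$$

We minimize $f$ over admissible $g$ exactly. Each face of an octree cube of side $\ell$ lies on the boundary of the root or is a dyadic subsquare of one wall, of side $\ell'\ge\ell$. If $\ell'/\ell\ge\mu$, a pattern is constant on that subsquare. So a face has at most $J\mu^2|\mathcal D|$ possible states, each described by at most $\mu^2$ bits.

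For each cube and each choice of states on its six faces, we tabulate the minimum of $\sum f_x$ over its voxels. An entry is computed from the tables of the children by trying all $|\mathcal D|^{12}$ choices on the walls. A table takes time $T$, after enlarging the constant in (1).

At each depth, at most $2m$ cubes contain an end of a marked edge. The table of any other cube depends only on how its three coordinate intervals meet $\{0,\dots,n-1\}$. An interval is disjoint from this range, lies strictly inside it, or is one of the at most two intervals containing an end of it. These cubes therefore need at most $64$ tables per depth.

Taking $g=0$ shows that $\min f\le m$. To recover a solution, follow the optimal choices down from the root and skip every cube whose entry is zero. This visits at most $m$ cubes per depth and finds all the nonzero terms of $f$. These determine the violated edges, and hence $\partial U_g$. The total time is $O((m+1)JT)$.

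### 2.4. Error Bound for the Computed Orientation

Let $U^*$ be optimal. Taking the complement if necessary, assume $|U^*|\le n^3/2$.

Consider a layer of voxels perpendicular to an axis, and let $A$ be the section of $U^*$ in it. The edges from this layer to the next are tiled by walls of one common side $\ell$. A given value of $\ell$ occurs with probability at most $1/\ell$, because it prescribes one coordinate of $\tau$ modulo $\ell$. Put on each wall the pattern closest to $A$. By Lemma 2, the expected number of wrong guesses in this layer is at most $354\eta$ times the perimeter of $A$.

The perimeters of all sections, in the three directions, add up to $2\operatorname{per}(U^*)\le12|\partial U^*|$. Also $|\partial U^*|\le m+\mathrm{OPT}$. With $\delta=2\cdot354\cdot12\,\eta$, inequality (5) shows that the computed set $U$ satisfies
$$\operatorname{cost}(U)\le m,\qquad \mathbb E\operatorname{cost}(U)\le\mathrm{OPT}+\delta\,(m+\mathrm{OPT}).\tag{6}$$

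Now iterate with fresh shifts. Start from $S_0=S$, compute $U_i$ from the scan $S_i$, and put $S_{i+1}=S_i\triangle\partial U_i$. All these scans have the same optimum and at most $m$ marks. The number $|S_i|$ is the cost of $U_0\triangle\cdots\triangle U_{i-1}$ for the original scan.

Given $0<\varepsilon\le1$, take the largest permitted $\eta$ with $\delta\le\varepsilon/5$. By (6),
$$\mathbb E|S_i|-\mathrm{OPT}\le\delta^im+\frac{2\delta}{1-\delta}\mathrm{OPT}\le\delta^im+\frac\varepsilon2\,\mathrm{OPT}.$$
After $1+\lceil\log_2m\rceil$ rounds, $\delta^im\le\varepsilon/2$. This suffices if $\mathrm{OPT}\ge1$.

The case $\mathrm{OPT}=0$ occurs exactly when every four-cycle of the grid has an even number of marks. We test for it first, and then $S$ itself is the required boundary. We have proved the following.

**Theorem 1.** *Given a list of $m\ge1$ marked edges and $0<\varepsilon\le1$, a randomized algorithm computes the boundary of a set $U$ with*
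$$\mathbb E\operatorname{cost}(U)\le(1+\varepsilon)\,\mathrm{OPT}$$
*in time $m\exp\big(O(\varepsilon^{-2}\sqrt J\log(J/\varepsilon))\big)$, where $J=1+\log_2n$.*

The boundary has at most $2m$ edges. Once they are sorted along grid lines, the label of any voxel relative to the origin follows from binary searches along a standard path. We note some special cases and variants.

- The time is $m\,n^{o(1)}$ for fixed $\varepsilon$, and even for $\varepsilon=J^{-1/5}$.
- By Markov's inequality, a run has ratio at most $1+2\varepsilon$ with probability at least $1/2$. The best of $r$ runs fails with probability at most $2^{-r}$.
- Suppose that violating $e$ costs $w_e\in[1,W]$. Multiply both terms of $e$ by $w_e$. Then (6) holds with the weight of the marks in place of $m$ and $W\delta$ in place of $\delta$. Computing every table separately gives time $n^{3+o(1)}$ for fixed $W$ and $\varepsilon$.
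- We may also count the edges leaving $V$ and force $\xi=0$ outside $V$. The proof is the same, with no need to take a complement or to use Lemma 1. This approximates the least area, modulo 2, of a lattice surface in the box with the same boundary curves as the marked faces.

## 3. Local Orientation

We now answer a query about one voxel by solving a few small instances, each read from a sparse set of grid lines.

### 3.1. Modeling

A *local algorithm* receives a voxel $x$ and a random seed. It may *probe* edges to learn whether they are marked, and it returns a bit $u(x)$. For a PCD, a probe amounts to two local fits. The seed is independent of the scan and is shared by all queries. Nothing else is stored between queries. The answers define a set $U=\{x:u(x)=1\}$, whose cost we want to bound.

### 3.2. The Wireframe Method

Fix powers of two $n=\ell_0>\ell_1>\dots>\ell_h=1$, and put $K_i=\ell_i/\ell_{i+1}$. The *cells* of level $i$ are the cubes of side $\ell_i$ that tile $V$. Choose $p$ uniformly from $V$. The *anchor* $p_Q$ of a cell $Q$ of level $i$ is its voxel congruent to $p$ modulo $\ell_i$. It is also the anchor of one child of $Q$, which we denote by $q_0$.

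The children of $Q$ form a grid of side $K_i$. Mark a pair of adjacent children if the straight path between their anchors contains an odd number of marked edges. Reading this *coarse scan* takes at most $3K_i^2\ell_i$ probes.

Let $w_Q$ be the labeling of the children computed by Theorem 1 with $\varepsilon=1$, or the zero labeling if there are no marks. Its random choices come from the seed and are independent of $p$. We label the anchors from the top down by
$$u(p)=0,\qquad u(p_q)=u(p_Q)\oplus w_Q(q)\oplus w_Q(q_0).\tag{7}$$
Every voxel is an anchor of level $h$, so this defines $u$ on $V$.

**Algorithm 1.** Computes the label of a voxel $x$.

1. Set $Q\leftarrow V$ and $\xi\leftarrow0$.
2. While $Q$ has more than one voxel:
   - read the coarse scan of $Q$ and compute $w_Q$;
   - let $q$ and $q_0$ be the children containing $x$ and $p_Q$;
   - set $\xi\leftarrow\xi\oplus w_Q(q)\oplus w_Q(q_0)$ and $Q\leftarrow q$.
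3. Return $\xi$.

### 3.3. Estimating the Error of One Level

Let $u^*$ be the indicator of an optimal set and $D$ its set of violated edges. Let $D_Q$ consist of the edges of $D$ inside a cell $Q$ of level $i$.

Compare $w_Q$ with the labeling $w^*(q)=u^*(p_q)$. A coarse edge is violated by $w^*$ only if its path meets $D_Q$. A fixed edge lies on at most one of these paths, and does so with probability at most $\ell_{i+1}^{-2}$. So the expected coarse cost of $w^*$ is at most $|D_Q|/\ell_{i+1}^2$. By Theorem 1, that of $w_Q$ is at most twice this bound.

Let $Z_Q$ be the set of children on which $w_Q\ne w^*$, or its complement if that is smaller. Each coarse edge of $\partial Z_Q$ is violated by one of the two labelings. Hence
$$\mathbb E|\partial Z_Q|\le3|D_Q|/\ell_{i+1}^2.\tag{8}$$

The set $Z_Q$ depends only on $p$ modulo $\ell_{i+1}$ and on the random choices of the solver. Given these, $q_0$ is a uniformly random child. By Lemma 1, the conditional probability that $q_0\in Z_Q$ is
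$$|Z_Q|/K_i^3\le|\partial Z_Q|/(2K_i^2).\tag{9}$$

Let $Y_i$ be the union of the cells of level $i$ at whose anchors $u\ne u^*$. By (7), the part of $Y_i\triangle Y_{i+1}$ in $Q$ is the union of the children in $Z_Q$ if $q_0\notin Z_Q$. Otherwise it is the complement of that union in $Q$. Lemma 1 gives
$$\operatorname{per}\big((Y_i\triangle Y_{i+1})\cap Q\big)\le6\ell_{i+1}^2|\partial Z_Q|+6\ell_i^2\,\mathbf 1[q_0\in Z_Q].$$
By (8) and (9), the expectation of the right side is at most $27|D_Q|$. Summing over the cells,
$$\mathbb E|\partial Y_{i+1}|\le\mathbb E|\partial Y_i|+27\,\mathrm{OPT}.\tag{10}$$

### 3.4. Error Bound for the Local Orientation

We have $\partial Y_0=\emptyset$ and $Y_h=\{u\ne u^*\}$. Since $\operatorname{cost}(U)\le\mathrm{OPT}+|\partial Y_h|$, inequality (10) bounds the expected ratio by $1+27h$.

The error of a level does not depend on $K_i$, and lines in small cells are cheap to read. We can therefore let $K_i$ grow quickly. Given $\lambda\ge2$, put
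$$x_i=\lambda n/\ell_i,\qquad K_i=\min\big\{\ell_i,\;2^{\lceil(\log_2x_i)/4\rceil}\big\}.$$
Then $x_0=\lambda$ and $x_i\ge2^{i+1}$. Except possibly in the last step, $x_{i+1}\ge x_i^{5/4}$. Since $x_{h-1}\le\lambda n$,
$$h\le1+\log_{5/4}\Big(1+\frac{\log n}{\log\lambda}\Big).$$

The solver takes time $K_i^{3+o(1)}=O(K_i^4)$, and $K_i\le\ell_i$. Including the probes, level $i$ takes time $O(K_i^3\ell_i)=O(\lambda n\,x_i^{-1/4})$. These terms add up to $O(\lambda n)$.

**Theorem 2.** *For every $\lambda\ge2$ there is a local algorithm that uses $O(\lambda n)$ probes and time per query and satisfies, for every scan,*
$$\mathbb E\operatorname{cost}(U)\le O\Big(\log\Big(2+\frac{\log n}{\log\lambda}\Big)\Big)\,\mathrm{OPT}.$$

Two choices of $\lambda$ are of particular interest.

- For $\lambda=2n^\gamma$ with $0<\gamma\le1$, a query takes time $O(n^{1+\gamma})$, and the ratio $O(\log(2/\gamma))$ does not depend on $n$.
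- For $\lambda=2$, a query takes time $O(n)$, the order of a single ray through the grid, and the ratio is $O(\log\log n)$.

Section 4.3 shows that any finite ratio requires $\Omega(n)$ probes.

## 4. Counting the Reversed Normals

We now assume that the PCD comes from a surface, and compare the computed signs with the true ones.

### 4.1. Modeling

Let $M$ be a closed $C^2$ surface, not necessarily connected, that bounds a solid. Assume that its reach is at least $7$, in units of the grid spacing. Let $\phi$ be the signed distance to $M$, positive outside. Let $\Sigma$ be the set of voxels with $|\phi|\le4$. We assume *quadratic area growth*: every cube of $\ell^3$ voxels contains at most $\Lambda\ell^2$ voxels of $\Sigma$.

A voxel $x$ is *sound* if the following hold.

- It reports a vector if $|\phi(x)|\le2$, and reports nothing if $|\phi(x)|>4$.
- A reported vector $\nu_x$ is within $30^\circ$ of $\sigma_x\nabla\phi(x)$ for some sign $\sigma_x$. If $|\phi(x)|>1$, this sign is that of $\phi(x)$.

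These are coarse requirements on the position and direction of a fitted plane. Let $\beta$ be the number of voxels that are not sound. They may be placed adversarially and may report anything.

Define $u^*(x)=\mathbf 1[\sigma_x=-1]$ at sound voxels that report, and $u^*(x)=\mathbf 1[\phi(x)<0]$ elsewhere. A labeling $u$ turns a sound normal outward exactly when $u(x)=u^*(x)$. By the number of *reversed normals* we mean the number of sound normals turned inward, minimized over $u$ and its complement.

No edge $xy$ with two sound ends is violated by $u^*$. Suppose first that both ends report. Then $|\phi|\le4.5$ along the edge, so $\nabla\phi$ turns by at most $1/(7-4.5)$ radians, which is less than $30^\circ$. Thus $\sigma_x\nu_x\cdot\sigma_y\nu_y>0$, and the edge is marked exactly when $\sigma_x\ne\sigma_y$.

Suppose instead that $y$ does not report. Then the edge is unmarked and $|\phi(y)|>2$. So $|\phi(x)|>1$ with the same sign, and $u^*(x)=u^*(y)$.

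The set $D$ of edges violated by $u^*$ therefore satisfies
$$\mathrm{OPT}\le|D|\le6\beta.\tag{11}$$

**Lemma 3.** *A labeling of cost $c$ has at most $8\Lambda(c+6\beta)$ reversed normals.*

*Proof.* This is a dyadic form of Gustin's boxing inequality [12]. Let $Y=\{u\ne u^*\}$, complemented if necessary so that $|Y|\le n^3/2$. Then $|\partial Y|\le c+6\beta$.

The maximal dyadic cubes in which $Y$ has density above $1/2$ cover $Y$. In their parents the density lies in $(1/16,1/2]$. The maximal parents are disjoint and cover $Y$. By Lemma 1, one of side $\ell$ contains at least $\ell^2/8$ edges of $\partial Y$. It also contains at most $\Lambda\ell^2$ voxels of $\Sigma$. Hence $|Y\cap\Sigma|\le8\Lambda|\partial Y|$. ∎

So the algorithm of Theorem 1 reverses $O(\Lambda\beta)$ normals in expectation. The same holds for Theorem 2 with $n^{1+\gamma}$ probes, for fixed $\gamma$.

### 4.2. Voting Across Scales

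If only the number of reversed normals matters, $O(n)$ probes suffice. In each dyadic cube of depth $j$, the seed selects $r_j=16(j+1)$ independent uniform sample voxels. Samples at different depths are independent.

Choose one more uniform voxel $p\in V$. Label each sample of the root by the parity of the marks on the standard path from $p$. A sample $y$ of a child of $Q$ then receives one vote from each sample $z$ of $Q$. The vote is the label of $z$ plus the parity of the marks on the standard path from $z$ to $y$. The label of $y$ is the majority vote, with ties resolved as $0$.

In a leaf $\{x\}$ all samples receive the same label, which is the answer $u(x)$. A query visits only the ancestors of $x$, so it takes time
$$O\Big(\sum_j r_jr_{j+1}\,n2^{-j}\Big)=O(n).$$

Call a label *right* if it equals $u^*\oplus u^*(p)$ at that voxel. Call a path *bad* if it meets $D$. Say that a child of $Q$ *fails* if at least $1/16$ of the paths from the samples of $Q$ to its own samples are bad. The root fails if one of its $16$ paths from $p$ is bad.

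Suppose at least $3/4$ of the samples of $Q$ are right and a child does not fail. Then more than $3/4$ of the child's samples have fewer than $1/4$ of their paths bad. These samples receive a strict majority of right votes. By induction, every voxel with a wrong answer lies in a cube that fails.

For a cube $Q$ of depth $j$ and side $\ell$, put $\theta_Q=|D_Q|/\ell^2$, where $D_Q$ is the part of $D$ inside $Q$. By Lemma 1, the path from a uniform voxel of $Q$ to a uniform voxel of a given child is bad with probability $\rho\le4\theta_Q$. Likewise, the root fails with probability at most $8|D|/n^2$.

Let $B$ be the fraction of bad paths between $Q$ and that child. Average over all ways of matching the $r_j$ samples of $Q$ with distinct samples of the child. This writes $r_jB$ as an average of binomial variables with parameters $r_j$ and $\rho$. For $\rho>0$, Jensen's inequality gives $\mathbb E\,\rho^{-r_jB}\le2^{r_j}$. By Markov's inequality,
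$$\Pr[B\ge1/16]\le2^{r_j}\rho^{r_j/16}\le(2^{18}\theta_Q)^{j+1}.$$
This also holds for $\rho=0$. If $\theta_Q\le2^{-19}$, the bound is at most $2^{18-j}\theta_Q$.

We can now cover the wrong answers by three families of cubes, and bound the sum of the squared sides in each.

- The maximal cubes with $\theta_Q>2^{-19}$ are disjoint, so they contribute at most $2^{19}|D|$.
- The failing children of cubes with $\theta_Q\le2^{-19}$ contribute, in expectation, at most $\sum_j\sum_Q2\ell^2\,2^{18-j}\theta_Q\le2^{20}|D|$.
- The root, when it fails, contributes at most $8|D|$ in expectation.

By (11) and quadratic area growth, the expected number of reversed normals is $O(\Lambda\beta)$.

### 4.3. Lower Bound on the Number of Probes

Let $n$ be large and put $R=\lfloor n/50\rfloor$. Take concentric spheres of radii $20,40,\dots,20R$ about a point near the center of $V$, chosen so that no voxel lies on a sphere.

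Let $M$ consist of the first and last spheres, together with at most one of the others. Every voxel within distance $3$ of $M$ reports the exact unit vector pointing away from $M$. These inputs satisfy the assumptions of Section 4.1, with $\beta=0$ and with $\Lambda$ bounded by an absolute constant.

The optional sphere changes no report near the first or the last sphere, but it reverses their relative orientation. Each edge is affected by at most one of the $R-2$ optional spheres.

Run an algorithm that makes $q$ probes on the input with no optional sphere. If we add a uniformly random optional sphere and keep the seed, the run changes with probability at most $q/(R-2)$. To find the relative orientation with probability at least $2/3$ on every input, it therefore needs $q\ge(R-2)/3$.

A local algorithm with finite expected ratio, or with $O(\Lambda\beta)$ expected reversed normals, is almost surely exact on these inputs. Two of its queries then determine the relative orientation. Together with Section 4.2, this proves our last result.

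**Theorem 3.** *Under the assumptions of Section 4.1, a local algorithm with $O(n)$ probes and time per query reverses $O(\Lambda\beta)$ normals in expectation. Every local algorithm with this guarantee needs $\Omega(n)$ probes per query in the worst case, even for unions of at most three spheres. The same lower bound holds for every local algorithm with a finite expected approximation ratio.*

## 5. Conclusions

On the voxel grid, the orientation of an arbitrarily corrupted scan can be approximated to any fixed accuracy in time $m\,n^{o(1)}$. The main step is Lemma 2, in which the errors of simplifying a planar section telescope over the scales. A single normal can be oriented robustly at the cost of a constant number of rays through the grid, and this order is optimal.

The constants in our bounds are large, and we have not implemented the algorithms. We measure area by counting voxel faces, and have not treated Euclidean area. Two questions about locality remain open: whether $O(n)$ probes give a constant ratio for the cost, and whether $n^{1+o(1)}$ probes give the ratio $1+\varepsilon$.

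## References

1. E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47:177–204, 2019.
2. E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava. Group synchronization on grids. *Mathematical Statistics and Learning*, 1:227–256, 2018.
3. A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *Proc. Symposium on Theory of Computing*, 2005.
4. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45:753–782, 1998.
5. F. Barahona. On the computational complexity of Ising spin glass models. *Journal of Physics A*, 15:3241–3253, 1982.
6. G. Borradaile, W. Maxwell, and A. Nayyeri. Minimum bounded chains and minimum homologous chains in embedded simplicial complexes. In *Proc. Symposium on Computational Geometry*, 2020.
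7. T. F. Chan and S. Esedoglu. Aspects of total variation regularized $L^1$ function approximation. *SIAM Journal on Applied Mathematics*, 65:1817–1837, 2005.
8. N. M. Dunfield and A. N. Hirani. The least spanning area of a knot and the optimal bounding chain problem. In *Proc. Symposium on Computational Geometry*, 2011.
9. H. Federer and W. H. Fleming. Normal and integral currents. *Annals of Mathematics*, 72:458–520, 1960.
10. S. Giraudot, D. Cohen-Steiner, and P. Alliez. Noise-adaptive shape reconstruction from raw point sets. *Computer Graphics Forum*, 32(5):229–238, 2013.
11. B. Guillard, F. Stella, and P. Fua. MeshUDF: Fast and differentiable meshing of unsigned distance field networks. In *Proc. European Conference on Computer Vision*, 2022.
12. W. Gustin. Boxing inequalities. *Journal of Mathematics and Mechanics*, 9:229–239, 1960.
13. H. Hoppe, T. DeRose, T. Duchamp, J. McDonald, and W. Stuetzle. Surface reconstruction from unorganized points. *Computer Graphics*, 26(2):71–78, 1992.
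14. P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102:1–15, 1990.
15. J. Li, D. Jin, F. Hou, J. Hou, Z. Liu, S. Xin, W. Wang, and Y. He. Joint orientation and weight optimization for robust watertight surface reconstruction via Dirichlet-regularized winding fields. arXiv:2602.13801, 2026.
16. J. S. B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems. *SIAM Journal on Computing*, 28:1298–1309, 1999.
17. N. J. Mitra, A. Nguyen, and L. Guibas. Estimating surface normals in noisy point cloud data. *International Journal of Computational Geometry & Applications*, 14:261–276, 2004.
18. S. P. Morgan and K. R. Vixie. $L^1$TV computes the flat norm for boundaries. *Abstract and Applied Analysis*, 2007.
19. P. Mullen, F. de Goes, M. Desbrun, D. Cohen-Steiner, and P. Alliez. Signing the unsigned: Robust surface reconstruction from raw pointsets. *Computer Graphics Forum*, 29(5):1733–1741, 2010.
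20. F. S. Nooruddin and G. Turk. Simplification and repair of polygonal models using volumetric techniques. *IEEE Transactions on Visualization and Computer Graphics*, 9:191–205, 2003.
21. R. Rubinfeld, G. Tamir, S. Vardi, and N. Xie. Fast local computation algorithms. In *Proc. Innovations in Computer Science*, 2011.
22. N. Schertler, B. Savchynskyy, and S. Gumhold. Towards globally optimal normal orientations for large point clouds. *Computer Graphics Forum*, 36(1):197–208, 2017.
23. Z. Shi. Green reciprocity for globally consistent normal orientation. arXiv:2612.17375, 2026.
24. J. M. Sullivan. *A Crystalline Approximation Theorem for Hypersurfaces*. PhD thesis, Princeton University, 1990.
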